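\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\loss}{\mathcal{L}_{\mathcal{D}}^{\gamma}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\median}{median}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Interpolation and Aggregation in Regression at High Confidence:\\ The Sharp Tail of Median-of-Three}
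\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how likely the median of three interpolators is to fail in realizable regression. H{\o}gsgaard, Larsen and Zou bounded its expected cutoff loss by $O(d/n)$, where $d$ is the $\gamma$-graph dimension and each interpolator sees $n$ examples. We prove that the loss is at most $(10d+2\ln(1/\delta))/n$ with probability $1-\delta$. More precisely, it is at most $\big(\ln(1/\delta)+O(d\ln(e+\ln(1/\delta)/d))\big)/n$, and for $d\ge2$ both the leading constant $1$ and the order of the second term are best possible. For even $d$ and all $n\ge 7d/\eps$, we also find the worst-case probability of loss at least $\eps$ up to a factor $(n\eps/d)^{O(d)}$, which reveals a phase transition in the sample complexity. These results are new already for binary classification, where they sharpen the majority-of-three theorem of Rawal and Zhivotovskiy.
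\end{abstract}

\section{Introduction}

A predictor that \emph{interpolates} its training data may still err on a region that the data happened to miss. \emph{Aggregation} protects against this, because predictors trained on independent data seldom err in the same place. This paper asks how seldom. Is the median of three interpolators optimal at every confidence level, and not only on average? At what exact rate does its failure probability decay, and what do its most likely failures look like?

We work in the realizable regression model of \citet{attias}. The labels of a distribution $\cD$ on $\cX\times[0,1]$ are given by an unknown member of a class $\cH\subseteq[0,1]^{\cX}$. An \emph{interpolator} is any algorithm that returns a member of $\cH$ fitting its sample exactly. A predictor $h$ is judged by its \emph{cutoff loss} at a scale $\gamma\in(0,1)$,
\[
\loss(h)=\p_{(x,y)\sim\cD}\big[|h(x)-y|>\gamma\big].
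\]
The main upper bound of \citet{HLZ} states that the pointwise median of three interpolators, trained on independent samples of size $n$, has expected cutoff loss $O(d/n)$. Here $d$ is the $\gamma$-graph dimension of $\cH$ (Definition~\ref{def:graph}). We replace this bound on the mean by matching bounds on the whole tail. Our results are as follows.

\paragraph{Median-of-three is optimal at every confidence level.}
We show that the moment generating function of $n$ times the loss is at most $(1-\theta)^{-7d}$ on $[0,1)$, which is that of a Gamma variable of shape $7d$. In particular, the loss is at most $(10d+2\ln(1/\delta))/n$ with probability $1-\delta$. With $12$ in place of $10$, this holds for all scales $\gamma$ at once.

\paragraph{The confidence term has a sharp constant and a second-order correction.}
The same inequality bounds the loss by $\big(\ln(1/\delta)+O(d\ln(e+\ln(1/\delta)/d))\big)/n$. For every $d\ge2$, we construct a class and an interpolator for which a lower bound of the same form holds when $\delta$ is below a universal constant and $n$ is large.

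\paragraph{The worst-case failure probability has a phase transition.}
For even $d$ and $n\eps\ge7d$, we prove that the largest possible probability of loss at least $\eps$ equals
\[
(1-2\eps/3)^{3n}\min\{e^{n\eps},\eps^{-3d/2}\}
\]
up to a factor $(n\eps/d)^{O(d)}$. This gives the exact first-order sample complexity of the algorithm at high confidence. The coefficient of $\ln(1/\delta)/\eps$ drops from $1$ to $1/2$ at $\delta=\eps^{3d/2}$.

\section{Related Work}

The cutoff loss and the $\gamma$-graph dimension were studied by \citet{attias}. \citet{HLZ} showed that this dimension governs several natural families of aggregation procedures, and that median-of-three is optimal among them in expectation. Their high-probability bound is for a single interpolator and has order $(d\ln^2(n/d)+\ln(1/\delta))/n$.

In binary classification, the lower bounds of \citet{BEHW} and \citet{EHKV} were first matched by \citet{hanneke}, building on \citet{simon}, and later by bagging \citep{larsen} and by aggregated one-inclusion predictors \citep{ACSZ}. \citet{AHLZ} proved that the majority of three consistent classifiers is optimal in expectation, and optimal with high probability up to a doubly logarithmic factor. The work closest to ours is that of \citet{RZ}, who removed this factor and obtained error $10^7(d+\ln(1/\delta))/N$ from $N=3n$ examples. Their argument has since been extended to binary classifiers that make training mistakes \citep{selfconsuming}. To our knowledge, neither the exact tail exponent of majority-of-three nor an optimal high-probability bound for median-of-three was known.

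Exact fits and $\gamma$-errors together define a partial concept class in the sense of \citet{AHHM}. The squared logarithm above comes from disambiguating this class, and \citet{AHMW} show that it is unavoidable even for approximate disambiguations. On the other hand, \citet{BCT} extended the $\eps$-net theorem to partial classes with a single logarithm. Our bound for one interpolator is a localized inequality of this kind, and it uses no disambiguation.

\section{Summary of Results}

We first recall the complexity measure of \citet{attias}.

\begin{definition}[$\gamma$-graph dimension]\label{def:graph}
Points $x_1,\dots,x_k$ are \emph{$\gamma$-graph shattered} by $\cH$ with witness $h\in\cH$ if every $b\in\{0,1\}^k$ has some $h_b\in\cH$ with $h_b(x_i)=h(x_i)$ whenever $b_i=0$, and $|h_b(x_i)-h(x_i)|>\gamma$ whenever $b_i=1$. The \emph{$\gamma$-graph dimension} $d_\gamma$ is the supremum of the sizes of such sets.
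\end{definition}

Throughout, $\cA$ is an arbitrary interpolator, $\cD$ is realizable by $\cH$, the samples $\rS_1,\rS_2,\rS_3\sim\cD^n$ are independent, and
\[
M(x)=\median\big(\cA(\rS_1)(x),\cA(\rS_2)(x),\cA(\rS_3)(x)\big).
\]
Our first result controls the exponential moments of the loss of $M$.

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1)$ and $n,d\ge1$, and let $\cH$ have $\gamma$-graph dimension at most $d$. For every interpolator, every realizable $\cD$ and every $\theta\in[0,1)$,
\begin{equation}\label{eq:mgf}
\e\exp\big(\theta n\loss(M)\big)\le(1-\theta)^{-7d}.
\end{equation}
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:pac}
\loss(M)\le\frac1n\min\left\{10d+2\ln\frac1\delta,\ \ \ln\frac1\delta+7d\ln\Big(1+\frac{\ln(1/\delta)}{7d}\Big)+14d\right\}.
\end{equation}
Moreover, $\e[\loss(M)]\le3.3\,d/n$.
\end{theorem}

The assumptions and the algorithm are those of Theorem~3.11 of \citet{HLZ}, whose conclusion is the last sentence with an unspecified constant. For a $\{0,1\}$-valued class, $d_\gamma$ is the VC dimension and $M$ is the majority vote. In that case \eqref{eq:pac} improves the bound of \citet{RZ} to $(30d+6\ln(1/\delta))/N$, and to $(3+o(1))\ln(1/\delta)/N$ when $\ln(1/\delta)/d\to\infty$. We expect that their argument could also be adapted to regression with some large constant, but the sharp statements need the different analysis given here.

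The resulting sample complexity $O((d_\gamma+\ln(1/\delta))/\eps)$ is optimal for every class with $d_\gamma\ge2$, among algorithms that run a worst-case interpolator on subsamples and predict one of the resulting values at each point. Indeed, let $\eps\le1/8$ and $\delta<1/2$. By Theorem~C.1 of \citet{HLZ}, for a suitable interpolator and distribution, any such algorithm with $N\le d_\gamma/(32\eps)$ examples has loss above $2\eps$ with probability at least $1/2$. That distribution has an atom of mass $1-4\eps$, and that interpolator errs on every unseen point of the support. So for any $N$ the loss is $4\eps$ with probability at least $(1-4\eps)^N$, which also forces $N=\Omega(\ln(1/\delta)/\eps)$.

Since $M$ does not depend on $\gamma$, one can ask for a guarantee at all scales together. This costs almost nothing.

\begin{corollary}\label{cor:scales}
With probability at least $1-\delta$, we have $\loss(M)\le(12d_\gamma+2\ln(1/\delta))/n$ for all $\gamma\in(0,1)$. On the same event, for all $p\ge1$,
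\[
\e_{(x,y)\sim\cD}|M(x)-y|^p\le\int_0^1p\gamma^{p-1}\min\Big\{1,\frac{12d_\gamma}{n}\Big\}\,d\gamma+\frac{2\ln(1/\delta)}{n}.
\]
\end{corollary}

\paragraph{Proof overview Theorem~\ref{thm:main}:}
Let $R$ be the mass of the points on which at least two interpolators err, so that $\loss(M)\le R$. We prove the stronger statement that
\[
\e\big[e^{\theta nR}w_1(\rS_1)w_2(\rS_2)w_3(\rS_3)\big]\le K\,\|w_1\|_p\|w_2\|_p\|w_3\|_p
\]
for all bounded nonnegative weights $w_i$. By independence, this holds for $\theta=0$ with $p=K=1$. We then increase $\theta$ and $p$ together in small steps.

The weights tilt the laws of the three samples. A small increase of $\theta$ costs an amount that depends on how often each point is an error under the tilted laws. Where this probability is small, we use the fact that two interpolators must err together. Where it is large, we charge half of the mass to each interpolator that errs. An entropy inequality bounds the total cost by the relative entropies of the tilted laws plus a multiple of $d$. Increasing $p$ enlarges the norms by enough to pay for the entropies, so only the multiple of $d$ enters $K$. We can bring $\theta$ arbitrarily close to $1$ before $p$ reaches $2$.

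Splitting the domain by error probability is due to \citet{AHLZ}. Doing so after conditioning on a rare event, at a price logarithmic in its probability, is the key step of \citet{RZ}. Moving a norm exponent to absorb entropy is the classical argument for hypercontractivity \citep{gross}. What we add is the three-function inequality and an entropy inequality with coefficient exactly one, which rests on a form of the Sauer--Shelah lemma for prefix-free codes. The details are in Appendix~\ref{sec:upper}.

\medskip
The second bound in \eqref{eq:pac} has a term that grows like $d\ln\ln(1/\delta)$. Our next result shows that this term is necessary.

\begin{theorem}\label{thm:second}
For every $\gamma\in(0,1)$ and $d\ge2$, there are a $\{0,1\}$-valued class of $\gamma$-graph dimension $d$ and an interpolator with the following property. For every $0<\delta<1/16$ and all sufficiently large $n$, there is a realizable $\cD$ such that, with probability greater than $\delta$,
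\begin{equation}\label{eq:second}
\loss(M)\ge\frac1n\max\left\{\frac d2,\ \ \ln\frac1{8\delta}+(d-1)\ln\Big(1+\frac{\ln(1/(8\delta))}{d-1}\Big)\right\}.
\end{equation}
Consequently, for $d\ge2$ and $\delta$ below a universal constant, the smallest $u(d,\delta)$ such that $\loss(M)\le u(d,\delta)/n$ holds with probability at least $1-\delta$ in every instance of Theorem~\ref{thm:main} satisfies
\[
u(d,\delta)=\ln(1/\delta)+\Theta\big(d\ln(e+\ln(1/\delta)/d)\big).
\]
\end{theorem}

The leading constant may be unexpected. Two samples both miss a fixed set of small mass $\eps$ with probability about $e^{-2n\eps}$, which suggests the constant $1/2$. An interpolator can, however, make independent runs agree on where to err much more often than that.

\paragraph{Proof overview Theorem~\ref{thm:second}:}
The domain consists of many cells of mass $\eps$. A hypothesis may err on all of one cell except for $d-1$ points. The interpolator errs on the first cell that contains fewer than $d$ training points. If a given cell has this property with probability $\beta$, then the chosen cell is usually among the first $O(1/\beta)$. Two independent runs therefore choose the same cell with probability $\Omega(\beta)$, rather than $\beta^2$. As $n$ grows with $n\eps$ fixed, $\beta$ tends to the tail of a Gamma variable of shape $d$. The full proof is in Appendix~\ref{sec:second}.

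\medskip
This construction needs about $1/\delta$ cells, and at most $1/\eps$ fit in the domain. So it leaves open what happens when $\delta$ is very small compared with $\eps$. To answer this, fix $\gamma\in(0,1)$ and let $\Delta(n,d,\eps)$ be the supremum of $\p[\loss(M)\ge\eps]$ over all classes of $\gamma$-graph dimension at most $d$, all interpolators and all realizable distributions. Put
\[
\Psi(n,d,\eps)=(1-2\eps/3)^{3n}\min\{e^{n\eps},\eps^{-3d/2}\}.
\]

\begin{theorem}\label{thm:tail}
Let $n,d\ge1$ and $\eps\in(0,1]$.
\begin{enumerate}
\item[(a)] If $n\eps\ge7d$, then $\Delta(n,d,\eps)\le(n\eps/d)^{10d}\,\Psi(n,d,\eps)$.
\item[(b)] If $d$ is even, then $\Delta(n,d,\eps)\ge2^{-9d}\,\Psi(n,d,\eps)$. This is witnessed by a $\{0,1\}$-valued class.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:complexity}
Let $n^\star$ be the least integer such that $\Delta(n,d,\eps)\le\delta$ for all $n\ge n^\star$. As $\eps\to0$ and $\ln(1/\delta)/d\to\infty$, uniformly over even $d$,
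\[
n^\star=\frac{1+o(1)}{\eps}\,\min\Big\{\ln\frac1\delta,\ \ \frac12\ln\frac1\delta+\frac{3d}4\ln\frac1\eps\Big\}.
\]
\end{corollary}

\paragraph{Proof overview Theorem~\ref{thm:tail}:}
For the upper bound we use the freedom in the weights. Take $w_i=\exp(n\loss(\cA(\rS_i))/2)$. The product of these weights is at least $e^{nR}$, which doubles the exponent. Each has $L_2$ norm at most $(en/d)^{d/2}$, which explains the power $3d/2$.

For the lower bound, each interpolator errs on $d$ unseen cells of total mass $2\eps/3$. If each pair of interpolators shares a different half of these cells, the median errs on $3d/2$ cells of total mass $\eps$. Adding cells creates more such configurations, until either the domain is full or so many cells are unseen that the interpolators no longer choose the same ones. These two limits give the two terms of the minimum. Placing errors on unseen cells goes back to the coupon-collector lower bound of \citet{AO} for a single learner. The proofs are in Appendices~\ref{sec:tailupper} and~\ref{sec:taillower}.

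\medskip
Two questions remain. For odd $d\ge3$, part~(b) applies only with $d-1$ in place of $d$, so the location of the transition is not determined exactly. Also, when $\ln(1/\delta)=O(d)$, our bounds match only up to constant factors.

\appendix

\section{Definitions}

A distribution $\cD$ is \emph{realizable} by $\cH$ if $y=h^\star(x)$ almost surely for some $h^\star\in\cH$. We fix such an $h^\star$ and write $P$ for the marginal of $\cD$ on $\cX$. An \emph{interpolator} $\cA$ maps each sample $S$ labeled by a member of $\cH$ to some $\cA(S)\in\cH$ with $\cA(S)(x)=y$ for all $(x,y)\in S$. As is customary, we assume that the sets and functions that occur are measurable.

The \emph{error set} of a sample $S$ is
\[
E(S)=\{x:|\cA(S)(x)-h^\star(x)|>\gamma\}.
\]
We write $E=E(\rS)$ for $\rS\sim\cD^n$, and $E_i=E(\rS_i)$. Let
\[
R=P\big(\{x: x\text{ lies in at least two of }E_1,E_2,E_3\}\big).
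\]
If two of three numbers lie in an interval, then so does their median. Hence
\begin{equation}\label{eq:R}
\loss(M)\le R\le\tfrac12\big(P(E_1)+P(E_2)+P(E_3)\big).
\end{equation}

A \emph{weight} is a bounded nonnegative function $w$ of a sample of size $n$, and $\|w\|_p=(\e\,w(\rS)^p)^{1/p}$. A \emph{density} is a weight $\rho$ with $\e\,\rho(\rS)=1$. Its entropy and its error probabilities are
\[
\Ent(\rho)=\e[\rho(\rS)\ln\rho(\rS)],\qquad \alpha_\rho(x)=\e[\rho(\rS)\ind\{x\in E\}],
\]
where $0\ln0=0$. Finally, $z_+=\max\{z,0\}$, $\mathbb N=\{1,2,\dots\}$ and $[m]=\{1,\dots,m\}$.

\begin{definition}[Prefix-free sets and shattering]
Write $|b|$ for the length of a finite binary word $b$. A set $\cF$ of such words is \emph{prefix-free} if any two distinct $b,b'\in\cF$ differ at some position $j\le\min\{|b|,|b'|\}$. It \emph{shatters} a finite set $I\subseteq\mathbb N$ if every pattern in $\{0,1\}^I$ is the restriction of some $b\in\cF$ with $I\subseteq[|b|]$. In particular, $\cF$ shatters the empty set exactly when $\cF\neq\emptyset$.
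\end{definition}

\section{Upper Bounds}\label{sec:upper}

Throughout this appendix, $\cH$ has $\gamma$-graph dimension at most $d$.

\subsection{Proof of Theorem~\ref{thm:main}}

We derive the upper bounds from three lemmas, which are proved afterwards. The first is the three-function inequality.

\begin{lemma}\label{lem:three}
For every $\theta\in[0,1)$ and all weights $w_1,w_2,w_3$,
\[
\e\Big[e^{\theta nR}\prod_{i=1}^3w_i(\rS_i)\Big]\le(1-\theta)^{-7d}\prod_{i=1}^3\|w_i\|_2.
\]
\end{lemma}

It rests on the following entropy inequality.

\begin{lemma}\label{lem:entropy}
For every density $\rho$ and every $t\in(0,1]$,
\[
n\int(\alpha_\rho-t)_+\,dP\le\Ent(\rho)+d\ln(1/t).
\]
\end{lemma}

This in turn comes from a localized bound for one interpolator.

\begin{lemma}\label{lem:single}
For every $G\subseteq\cX$ and every $t\in(0,1]$,
\[
\e\exp\big(nP(E\cap G)-ntP(G)\big)\le\e\big[(1+tP(G)-P(E\cap G))^{-n}\big]\le t^{-d}.
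\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:three} with $w_i\equiv1$ and \eqref{eq:R} give \eqref{eq:mgf}. Let $\ell=\ln(1/\delta)$. For each $\theta\in(0,1)$, Markov's inequality shows that with probability at least $1-\delta$,
\[
n\loss(M)\le\frac1\theta\Big(\ell+7d\ln\frac1{1-\theta}\Big).
\]
For $\theta=1/2$, the right side is at most $2\ell+10d$. For $\theta=z/(1+z)$ with $z=\ell/(7d)$, it equals
\[
7d\Big(z+1+\ln(1+z)+\frac{\ln(1+z)}z\Big)\le\ell+7d\ln(1+z)+14d.
\]
The better of these two deterministic choices gives \eqref{eq:pac}.

For the expectation, let $\alpha(x)=\p[x\in E]$. By independence, $\e R=\int(3\alpha^2-2\alpha^3)\,dP$. For $a\in[0,1]$, Taylor's formula gives
\[
3a^2-2a^3=\int_0^1(6-12t)(a-t)_+\,dt\le\int_0^{1/2}(6-12t)(a-t)_+\,dt.
\]
Lemma~\ref{lem:entropy} with $\rho\equiv1$ now yields
\[
n\,\e R\le d\int_0^{1/2}(6-12t)\ln(1/t)\,dt=\Big(\frac94+\frac32\ln2\Big)d<3.3\,d.\qedhere
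\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scales}]
If $d_\gamma=0$, no member of $\cH$ is more than $\gamma$ away from $h^\star$ at any point, so the loss is zero. If $d_\gamma=\infty$, there is nothing to prove. For each integer $k\ge1$ that occurs as a value of $d_\gamma$, let $Y_k=\sup\{\loss(M):d_\gamma=k\}$. The loss is nonincreasing in $\gamma$, so $Y_k$ is a nondecreasing limit of losses along a deterministic sequence of scales with $d_\gamma=k$. By \eqref{eq:mgf} and monotone convergence, $\e\,e^{nY_k/2}\le2^{7k}$. Therefore
\[
\p\big[nY_k>12k+2\ln(1/\delta)\big]\le2^{7k}e^{-6k}\delta\le2^{-k}\delta.
\]
A union bound over $k$ proves the first claim. The second follows from the identity $\e_{(x,y)\sim\cD}|M(x)-y|^p=\int_0^1p\gamma^{p-1}\loss(M)\,d\gamma$ and $\loss(M)\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}(a)}\label{sec:tailupper}

\begin{proof}
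Put $v=n\eps/d\ge7$. By \eqref{eq:R}, it suffices to bound $\p[R\ge\eps]$.

\emph{The case $n\eps^2\le d$.} Take $\theta=1-7/v$. Lemma~\ref{lem:three} with $w_i\equiv1$ and Markov's inequality give
\[
\p[R\ge\eps]\le(ev/7)^{7d}e^{-n\eps}.
\]
Next take $w_i(S)=\exp(nP(E(S))/2)$. By \eqref{eq:R}, $\prod_iw_i(\rS_i)\ge e^{nR}$. Lemma~\ref{lem:single} with $G=\cX$ and $t=d/n$ gives $\|w_i\|_2^2\le(en/d)^d=(ev/\eps)^d$. So Lemma~\ref{lem:three} bounds $\e\,e^{(1+\theta)nR}$ by $(v/7)^{7d}(ev/\eps)^{3d/2}$, and
\[
\p[R\ge\eps]\le(ev/7)^{7d}(ev/\eps)^{3d/2}e^{-2n\eps}.
\]
Together, the two bounds give
\[
\p[R\ge\eps]\le(ev/7)^{7d}(ev)^{3d/2}\,e^{-2n\eps}\min\{e^{n\eps},\eps^{-3d/2}\}.
\]
In the present case $\eps\le1/v\le1/7$. Since $1-y\ge e^{-y-y^2}$ on $[0,1/2]$, we have
\[
e^{-2n\eps}\le e^{4n\eps^2/3}(1-2\eps/3)^{3n}\le e^{4d/3}(1-2\eps/3)^{3n}.
\]
As $e^{7+3/2+4/3}<7^7$, we obtain $\p[R\ge\eps]\le v^{17d/2}\Psi\le v^{10d}\Psi$.

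\emph{The case $n\eps^2>d$.} Now $n/d<v^2$. Let $t=d/(3n)$. If $R\ge\eps$, then \eqref{eq:R} and the AM--GM inequality give
\[
\prod_{i=1}^3\big(1+t-P(E_i)\big)\le(1+t-2\eps/3)^3\le(1-2\eps/3)^3(1+3t)^3.
\]
We apply Markov's inequality to the $(-n)$th power of the product. Independence and Lemma~\ref{lem:single} with $G=\cX$ give
\[
\p[R\ge\eps]\le t^{-3d}(1+3t)^{3n}(1-2\eps/3)^{3n}\le(3en/d)^{3d}(1-2\eps/3)^{3n}.
\]
Finally, $(3en/d)^3\le(3e)^3v^6\le v^{10}$, and the minimum in $\Psi$ is at least $1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:three}}

\begin{proof}
For $r\in(0,1]$, put $p(r)=2/(1+r)\in[1,2)$. For $\theta\ge0$, let $K(\theta,r)$ be the least constant such that
\begin{equation}\label{eq:K}
\e\Big[e^{\theta nR}\prod_iw_i(\rS_i)\Big]\le K(\theta,r)\prod_i\|w_i\|_{p(r)}
\end{equation}
for all weights. Independence gives $1\le K(\theta,r)\le e^{\theta n}$, so $K(0,1)=1$.

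Fix $\eta\in(0,1)$. We claim that whenever $0<s<r$ and $ns\le1$,
\begin{equation}\label{eq:step}
\ln K\big(\theta+(1-\eta)s,\,r-s\big)\le\ln K(\theta,r)+\frac32\,d\,s\Big(\ln\frac1\eta+\frac{\ln(2e)}r\Big)+O(n^2s^2).
\end{equation}
Every $O(\cdot)$ in this proof hides an absolute constant. In particular, it does not depend on the weights.

To prove the claim, write $p=p(r)$ and $\lambda=(1-\eta)ns\le1$. Take weights $w_i$, none of them zero almost surely, and normalize them so that $\|w_i\|_p=1$. Then $\rho_i=w_i^p$ is a density. Define
\[
\alpha_i=\alpha_{\rho_i},\qquad a=\tfrac13(\alpha_1+\alpha_2+\alpha_3),\qquad G=\{x:2a(x)^r\ge1\}.
\]
The set $G$ depends on the weights but is not random.

\paragraph{The cost of increasing $\theta$.}
Treating $G$ and its complement separately, we have
\[
R\le\frac12\sum_iP(E_i\cap G)+V,\qquad\text{where }V=\sum_{i<j}P\big((E_i\cap E_j)\setminus G\big)\le3.
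\]
Let $g(S)=\exp(\lambda P(E(S)\cap G)/2)$. Since $g=1+O(\lambda)$,
\begin{equation}\label{eq:expand}
e^{\lambda R}\le e^{\lambda V}\prod_ig(\rS_i)\le\prod_ig(\rS_i)+\lambda V+O(\lambda^2).
\end{equation}
We multiply \eqref{eq:expand} by $e^{\theta nR}\prod_iw_i(\rS_i)$, take expectations, and apply \eqref{eq:K} to each of the three terms.

For the first term, the weights are $gw_i$. Using $e^y\le1+y+y^2$ on $[0,1]$, and then $(1+y)^{1/p}\le1+y/p$, we get
\[
\|gw_i\|_p=\big(\e[\rho_i(\rS)g(\rS)^p]\big)^{1/p}\le1+\frac\lambda2\int_G\alpha_i\,dP+\lambda^2.
\]
So this term contributes at most $K(\theta,r)\big(1+\frac{3\lambda}2\int_Ga\,dP+O(\lambda^2)\big)$.

For the second term, write $V=\int_{\cX\setminus G}\sum_{i<j}\ind\{x\in E_i\}\ind\{x\in E_j\}\,dP(x)$. For fixed $x$, the weight $S\mapsto w_i(S)\ind\{x\in E(S)\}$ has $p$-norm $\alpha_i(x)^{1/p}$. By concavity of $y\mapsto y^{1/p}$ and the inequality $\sum_{i<j}\alpha_i\alpha_j\le3a^2$,
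\[
\sum_{i<j}(\alpha_i\alpha_j)^{1/p}\le3a^{2/p}=3a^{1+r}.
\]
By Fubini's theorem, this term contributes at most $K(\theta,r)\cdot3\lambda\int_{\cX\setminus G}a^{1+r}\,dP$.

The third term contributes at most $K(\theta,r)\cdot O(\lambda^2)$. Adding the three, and using the definition of $G$ and $1+y\le e^y$, we obtain
\begin{equation}\label{eq:cost}
\e\Big[e^{(\theta n+\lambda)R}\prod_iw_i(\rS_i)\Big]\le K(\theta,r)\exp\Big(\frac{3\lambda}2\int a\min\{1,2a^r\}\,dP+O(\lambda^2)\Big).
\end{equation}

\paragraph{Bounding the cost by entropy.}
By Lemma~\ref{lem:entropy} and convexity of $y\mapsto(y-t)_+$, for every $t\in(0,1]$,
\begin{equation}\label{eq:avg}
n\int(a-t)_+\,dP\le\frac13\sum_i\Ent(\rho_i)+d\ln\frac1t.
\end{equation}
Let $\xi=(U/2)^{1/r}$, with $U$ uniform on $(0,1)$. Then $\p[\xi\le y]=\min\{1,2y^r\}$ for $y\ge0$, and $\e\ln(1/\xi)=\ln(2e)/r$. We also have the pointwise inequality $(1-\eta)\,a\,\ind\{\xi\le a\}\le(a-\eta\xi)_+$. Applying \eqref{eq:avg} with $t=\eta\xi$ and averaging over $\xi$ gives
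\[
(1-\eta)\,n\int a\min\{1,2a^r\}\,dP\le\frac13\sum_i\Ent(\rho_i)+d\Big(\ln\frac1\eta+\frac{\ln(2e)}r\Big).
\]
Hence the exponent on the right side of \eqref{eq:cost} is at most
\begin{equation}\label{eq:exponent}
\frac s2\sum_i\Ent(\rho_i)+\frac32\,d\,s\Big(\ln\frac1\eta+\frac{\ln(2e)}r\Big)+O(n^2s^2).
\end{equation}

\paragraph{Absorbing the entropy.}
Let $p'=p(r-s)$, so that $1/p-1/p'=s/2$. Jensen's inequality under the density $\rho_i$ gives
\[
\|w_i\|_{p'}^{p'}=\e\big[\rho_i(\rS)\cdot\rho_i(\rS)^{p'/p-1}\big]\ge\exp\big((p'/p-1)\Ent(\rho_i)\big).
\]
That is, $\exp(s\Ent(\rho_i)/2)\le\|w_i\|_{p'}$. Together with \eqref{eq:cost} and \eqref{eq:exponent}, this proves \eqref{eq:step}, since \eqref{eq:K} is homogeneous in each weight.

\paragraph{Iteration.}
Fix $r_0\in(0,1)$ and a large integer $m$. Starting from $(\theta,r)=(0,1)$, apply \eqref{eq:step} $m$ times with $s=(1-r_0)/m$. The error terms sum to $O(n^2/m)$, and $\sum_{j=0}^{m-1}s/(1-js)\le\ln(1/r_0)$. Letting $m\to\infty$ gives
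\begin{equation}\label{eq:iterated}
\ln K\big((1-\eta)(1-r_0),\,r_0\big)\le\frac{3d}2\Big((1-r_0)\ln\frac1\eta+\ln(2e)\ln\frac1{r_0}\Big).
\end{equation}

The lemma is immediate for $\theta=0$. For $\theta\in(0,1)$, choose
\[
\eta=\frac{1-\theta}4,\qquad r_0=\frac{3(1-\theta)}{3+\theta}.
\]
Then $1-r_0=4\theta/(3+\theta)$ and $(1-\eta)(1-r_0)=\theta$. Let $\Lambda=\ln(1/(1-\theta))$. Comparing power series shows that $\Lambda\ge2\theta/(2-\theta)\ge\theta$. Therefore
\begin{align*}
(1-r_0)\ln\frac1\eta&=\frac{4\theta(\Lambda+\ln4)}{3+\theta}\le\frac{4\theta+(4-2\theta)\ln4}{3+\theta}\,\Lambda\le2\Lambda,\\
\ln\frac1{r_0}&=\Lambda+\ln\Big(1+\frac\theta3\Big)\le\frac43\Lambda.
\end{align*}
By \eqref{eq:iterated}, $\ln K(\theta,r_0)\le(3+2\ln(2e))\,d\Lambda\le7d\Lambda$. Since $\|w\|_{p(r_0)}\le\|w\|_2$, the lemma follows.
\end{proof}

\subsection{Proof of Lemmas~\ref{lem:entropy} and~\ref{lem:single}}

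The entropy inequality follows from Lemma~\ref{lem:single} by the standard Donsker--Varadhan change of measure.

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
Let $G=\{x:\alpha_\rho(x)>t\}$ and $Y=nP(E\cap G)-ntP(G)$. By Fubini's theorem, $\e[\rho Y]=n\int(\alpha_\rho-t)_+\,dP$. Jensen's inequality and Lemma~\ref{lem:single} give
\[
\e[\rho Y]-\Ent(\rho)=\e\big[\rho\ln(e^Y/\rho)\,\ind\{\rho>0\}\big]\le\ln\e\,e^Y\le d\ln(1/t).\qedhere
\]
\end{proof}

For Lemma~\ref{lem:single} we use a variant of the classical ghost-sample argument \citep{BEHW} in which the number of ghost points varies. The label patterns then have different lengths, and we count them with the following lemma. Its first step is the induction of \citet{pajor}, which \citet{AHHM} also use for partial concepts.

\begin{lemma}\label{lem:kraft}
If a prefix-free set $\cF$ shatters no set of more than $d$ positions, then for all $t\in(0,1]$,
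\[
\sum_{b\in\cF}(1+t)^{-|b|}\le t^{-d}.
\]
\end{lemma}

\begin{proof}
We first show, by induction on the maximum word length, that a finite prefix-free set shatters at least as many sets as it has words. This is clear if the set is empty or consists of the empty word. Otherwise every word has a first letter. Split the words into two families according to that letter, and regard each family as a prefix-free set on the positions $2,3,\dots$. A set of positions shattered by either family is shattered by the original set. If $I$ is shattered by both, then the original set also shatters $I\cup\{1\}$. So the original set shatters at least as many sets as the two families do in total, which completes the induction.

It suffices to prove the lemma for finite nonempty $\cF$. For $T\ge0$, truncate every word longer than $T$ to its first $T$ letters, and let $c_T$ be the number of distinct words in the resulting set. This set is prefix-free, and it shatters only subsets of $[T]$ that $\cF$ shatters. Hence
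\[
c_0=1,\qquad c_T\le\sum_{j=0}^d\binom Tj.
\]
Let $f_T$ be the number of words of $\cF$ of length at most $T$. Each of the other $c_T-f_T$ words counted by $c_T$ has at most two extensions by one letter. Thus $c_{T+1}\le f_T+2(c_T-f_T)$, that is, $f_T\le2c_T-c_{T+1}$.

Put $z=1/(1+t)$ and $\Gamma=(1-z)\sum_{T\ge0}z^Tc_T$. Since $(1-z)\sum_{T\ge0}\binom Tjz^T=t^{-j}$, we have $\Gamma\le\sum_{j=0}^dt^{-j}$. Since $c_0=1$, we also have $(1-z)\sum_{T\ge0}z^Tc_{T+1}=(1+t)\Gamma-t$. Therefore
\[
\sum_{b\in\cF}z^{|b|}=(1-z)\sum_{T\ge0}z^Tf_T\le(1-t)\Gamma+t\le(1-t)\sum_{j=0}^dt^{-j}+t=t^{-d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
The first inequality is $e^{y}\le(1-y)^{-1}$, applied to $y=P(E\cap G)-tP(G)<1$.

For the second, let $W$ be the set of binary words that contain exactly $n$ zeros and end in a zero. This set is prefix-free, and $\binom{n+q-1}q$ of its words have exactly $q$ ones. Given a sequence $x_1,x_2,\dots$ in $\cX$, call $b\in W$ \emph{admissible} if some $h\in\cH$ satisfies, for all $j\le|b|$,
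\[
h(x_j)=h^\star(x_j)\ \text{ if }b_j=0,\qquad x_j\in G\text{ and }|h(x_j)-h^\star(x_j)|>\gamma\ \text{ if }b_j=1.
\]

\paragraph{Counting admissible words.}
Let $b^G$ be the subword of $b$ at the positions $j$ with $x_j\in G$. Two distinct admissible words differ at a position $j$ that lies within both. One of them has a one there, so $x_j\in G$. Hence $b\mapsto b^G$ is injective on admissible words, and its image is prefix-free. The $i$th letter of $b^G$ always refers to the $i$th term of the sequence that lies in $G$. So if the image shatters a set of positions, the corresponding points are $\gamma$-graph shattered with witness $h^\star$. By Lemma~\ref{lem:kraft}, every sequence satisfies
\[
\sum_{b\in W}\ind\{b\text{ is admissible}\}\prod_{j\le|b|}\frac1{1+t\ind\{x_j\in G\}}\le t^{-d}.
\]

\paragraph{Averaging.}
Draw the $x_j$ independently from the distribution with density $(1+t\ind\{x\in G\})/(1+tP(G))$ with respect to $P$, and take expectations. Admissibility of $b$ depends only on $x_1,\dots,x_{|b|}$, so we obtain
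\[
\sum_{b\in W}(1+tP(G))^{-|b|}\,P^{|b|}[b\text{ is admissible}]\le t^{-d}.
\]
Suppose that $b$ has $q$ ones. Under $P^{|b|}$, the points at its zeros, labeled by $h^\star$, form a sample $\rS\sim\cD^n$. If the other $q$ points all lie in $E(\rS)\cap G$, then $\cA(\rS)$ shows that $b$ is admissible. So $b$ is admissible with probability at least $\e[P(E\cap G)^q]$. Summing the negative binomial series gives
\[
t^{-d}\ge\e\sum_{q\ge0}\binom{n+q-1}q\frac{P(E\cap G)^q}{(1+tP(G))^{n+q}}=\e\big[(1+tP(G)-P(E\cap G))^{-n}\big].\qedhere
\]
\end{proof}

\section{Lower Bounds}

Both constructions use the domain $\cX=(\{0\}\cup\mathbb N)\times[0,1]$. We call $\{j\}\times[0,1]$ \emph{cell} $j$. The classes are $\{0,1\}$-valued, so their $\gamma$-graph dimension equals their VC dimension for every $\gamma\in(0,1)$. The target is the zero function, and the distributions are uniform within each cell. We describe the interpolators on samples whose labels are all zero. On other realizable samples they may return any consistent hypothesis.

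\subsection{Proof of Theorem~\ref{thm:second}}\label{sec:second}

\begin{proof}
Put $k=d-1$. Let $\cH$ consist of the zero function and the indicators of the sets $\{j\}\times([0,1]\setminus B)$ with $j\ge1$ and $|B|\le k$. The interpolator chooses the first cell $j\ge1$ that contains at most $k$ training points. It returns the indicator of that cell with those points removed.

\paragraph{$\gamma$-graph dimension of $\cH$.}
Any $d$ points in a cell $j\ge1$ are shattered. Conversely, a shattered set admits the all-ones pattern, so it lies in one cell. It also admits a pattern with a single one, so it has at most $k+1=d$ points.

\paragraph{Lower bound.}
Let $\eps\in(0,1)$ and $\beta=\p[\mathrm{Bin}(n,\eps)\le k]$, and suppose that $\eps\le\beta$. Set $J=\lceil1/(2\beta)\rceil\le1/\beta$. Give mass $\eps$ to each of the cells $1,\dots,J$, and give the remaining mass to cell $0$.

Let $N_j$ be the number of points of $\rS$ in cell $j$. For distinct $i,j\in[J]$, the conditional law of $N_i$ given $N_j$ is $\mathrm{Bin}(n-N_j,\eps/(1-\eps))$. So $\p[N_i\le k\mid N_j]$ is nondecreasing in $N_j$, while $\ind\{N_j\le k\}$ is nonincreasing. Chebyshev's association inequality gives $\p[N_i\le k,\,N_j\le k]\le\beta^2$. By a union bound over the earlier cells, cell $j\in[J]$ is chosen with probability at least $\beta-(j-1)\beta^2\ge\beta/2$.

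If the first two runs choose the same cell $j\in[J]$, then $M=1$ on all but finitely many points of that cell. Hence
\[
\p[\loss(M)\ge\eps]\ge J\beta^2/4\ge\beta/8.
\]

Now fix $u>0$, take $\eps=u/n$, and let $n\to\infty$. Then $\beta$ tends to $\beta_\infty(u)=e^{-u}\sum_{i=0}^ku^i/i!>0$, so $\eps\le\beta$ for large $n$. To prove \eqref{eq:second}, it is therefore enough to check that $\beta_\infty(u)>8\delta$ for both values of $u$ in the maximum. For $u=d/2$, Markov's inequality for a Poisson variable gives $\beta_\infty(u)\ge1/2>8\delta$. Next let $\ell'=\ln(1/(8\delta))$ and $u=\ell'+k\ln(1+\ell'/k)$. Since $\binom kik^{-i}\le1/i!$ and $u>\ell'$,
\[
\beta_\infty(u)\ge e^{-u}(1+u/k)^k>e^{-u}(1+\ell'/k)^k=8\delta.
\]

\paragraph{The order of the second term.}
Let $\ell=\ln(1/\delta)$. The upper bound on $u(d,\delta)$ is \eqref{eq:pac}. For the lower bound, take $\delta$ so small that $\ell'\ge63$. If $\ell\le d/4$, then $u(d,\delta)\ge d/2\ge\ell+d/4$. If $\ell>d/4$, we use $k\ln(1+\ell'/k)\ge\ln(1+\ell')\ge2\ln8$ to get
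\[
u(d,\delta)\ge\ell+\frac k2\ln\Big(1+\frac{\ell'}k\Big)\ge\ell+\frac d4\ln\Big(1+\frac\ell{2d}\Big).
\]
In both cases $u(d,\delta)-\ell=\Omega(d\ln(e+\ell/d))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}(b)}\label{sec:taillower}

\begin{proof}
Write $d=2k$. Let $\cH$ consist of the indicators of unions of at most $d$ cells. Its VC dimension is $d$. Put
\[
q=\frac\eps{3k},\qquad J=\big\lfloor\min\{e^{nq},1/\eps\}\big\rfloor\ge1,\qquad m=3kJ.
\]
Give mass $q$ to each of the cells $1,\dots,m$, and give the remaining mass to cell $0$. This is possible because $mq=J\eps\le1$.

\paragraph{The interpolator.}
Let $U\subseteq[m]$ be the set of cells missed by the sample. If $|U|<d$, the interpolator returns zero. Otherwise it chooses a uniformly random $d$-subset of $U$ and returns the indicator of the union of those cells. As its random seed it uses the second coordinate of the first training point, which is uniform on $[0,1]$ and independent of $U$. It is thus a deterministic function of the sample.

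Fix a $d$-subset $A\subseteq[m]$. We have $\p[A\subseteq U]=(1-dq)^n=(1-2\eps/3)^n$. Given this event, each other cell in $[m]$ is missed with probability $(1-q/(1-dq))^n\le e^{-nq}$. Hence
\[
\e\big[|U|\ \big|\ A\subseteq U\big]\le d+me^{-nq}\le5k.
\]
By $\binom{|U|}d\le2^{|U|}$ and Jensen's inequality,
\begin{equation}\label{eq:choose}
\p[A\text{ is chosen}]=(1-2\eps/3)^n\,\e\bigg[\binom{|U|}d^{-1}\ \bigg|\ A\subseteq U\bigg]\ge2^{-5k}(1-2\eps/3)^n.
\end{equation}

\paragraph{Lower bound.}
For each $3k$-subset $B\subseteq[m]$, fix a partition into parts $B_1,B_2,B_3$ of size $k$. Consider the event that run $i$ chooses $B\setminus B_i$ for $i=1,2,3$. On this event, $M$ is the indicator of the cells in $B$, so $\loss(M)=3kq=\eps$. The events for different $B$ are disjoint, since $B$ is the union of the three chosen sets. Their number is
\[
\binom m{3k}\ge J^{3k}\ge2^{-3k}\min\{e^{n\eps},\eps^{-3k}\}.
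\]
By \eqref{eq:choose} and independence, each has probability at least $2^{-15k}(1-2\eps/3)^{3n}$. Summing gives $\p[\loss(M)\ge\eps]\ge2^{-18k}\Psi=2^{-9d}\Psi$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:complexity}}

\begin{proof}
Let $\ell=\ln(1/\delta)$, and define
\[
I(u)=\max\Big\{u,\ 2u-\frac{3d}2\ln\frac1\eps\Big\},\qquad u^\star=\min\Big\{\ell,\ \frac\ell2+\frac{3d}4\ln\frac1\eps\Big\}.
\]
The function $I$ has slope at least $1$, and $I(u^\star)=\ell$. Also $u^\star\ge\ell/2$, so $u^\star/d\to\infty$. For $u=n\eps$ and $\eps\le3/4$, the inequalities $e^{-y-y^2}\le1-y\le e^{-y}$ at $y=2\eps/3$ give
\[
I(u)\le-\ln\Psi(n,d,\eps)\le I(u)+\tfrac43\eps u.
\]
Fix $c\in(0,1)$, and let $\eps$ and $d/\ell$ be sufficiently small in terms of $c$. For every $n$ with $u\ge(1+c)u^\star$, Theorem~\ref{thm:tail}(a) gives
\[
-\ln\Delta(n,d,\eps)\ge\ell+\frac{c}{1+c}\,u-10d\ln\frac ud\ge\ell.
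\]
For $n=\lfloor(1-c)u^\star/\eps\rfloor$, Theorem~\ref{thm:tail}(b) gives
\[
-\ln\Delta(n,d,\eps)\le\ell-cu^\star+\tfrac43\eps u^\star+9d\ln2<\ell.
\]
Thus $(1-c)u^\star/\eps\le n^\star\le\lceil(1+c)u^\star/\eps\rceil$. Since $c$ was arbitrary, the corollary follows.
\end{proof}

\end{document}
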